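# On the Agreement Exponent of the Common-Message Broadcast Channel with Variable-Length Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The receivers of a common message can be wrong and still agree. For discrete memoryless broadcast channels with positive transition probabilities and variable-length feedback, we study the best exponent of the probability that they disagree. For independent, identical branches this exponent is exactly twice Burnashev's, and one code attains it together with the optimal error exponent. We also determine it at all rates below capacity for two independent binary-input branches, and in the zero-rate limit for any number of arbitrary independent branches. Finally, we construct two-receiver channels whose normalized agreement exponents converge to $1+\delta(R)$, where $\delta(R)$ is the best asymptotic relative distance of binary codes. A formula for all channels and rates would therefore determine $\delta(R)$.

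## I. Introduction

Burnashev [1] proved that the best error exponent of a discrete memoryless channel (DMC) with noiseless feedback and a random decoding time is
$$E(R)=B_1\Big(1-\frac RC\Big),\tag{1}$$
where $C$ is the capacity and $B_1$ is the largest relative entropy between two rows of the channel. Yamamoto and Itoh [2] attained (1) by alternating a message mode with a control mode. Truong and Tan [3] studied the discrete memoryless broadcast channel (DM-BC) with a common message, where each of $K$ receivers has its own stopping time. They showed that a stochastically degraded DM-BC has the exponent of its weakest branch.

The error event in [3] is that some receiver is wrong. This merges two failures: the receivers may all output the same wrong message, or they may output different messages. If the message is a schedule, or a command to replicated machines, the second failure can be much more harmful. We ask how much rarer it can be made.

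With independent branches one might expect no gain, since the noise seldom misleads two receivers at once. However, the encoder sees a wrong decision as soon as it is made. It can then abandon the true message and lead the remaining receivers to that same decision. A disagreement now requires *two* receivers to stop when they should not have.

### A. Main Contributions

Let $A(R)$ be the best exponent of the disagreement probability among codes of rate $R$ with vanishing error probability. All our results assume positive transition probabilities.

- We bound $A(R)$ from both sides for every such DM-BC. For $K\ge2$ independent copies of one DMC, the bounds give $A(R)=2B_1(1-R/C)$. More generally, for these channels the best exponent for having at least $k$ dissenting receivers is $(k+1)B_1(1-R/C)$. One code attains all these exponents, and (1) as well.
- For arbitrary independent branches we find a single-letter formula for $A(0^+)$. For two independent branches we give a necessary and sufficient condition for the Burnashev-type formula $A(R)=B_{12}(1-R/C)$, where $B_{12}$ is Burnashev's constant for the pair of outputs. The condition always holds for binary inputs. We also solve a family of correlated binary symmetric channels, on which $A(R)/E(R)$ is unbounded.
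- We show that a general formula, even for two independent branches, would determine the asymptotic rate–distance tradeoff of binary codes. We do not give such a formula.

### B. Related Works

Besides [3], common-message broadcast with full feedback was studied by Trillingsgaard, Yang, Durisi and Popovski [4], who obtained second-order results at a fixed error probability. Neither work treats disagreement separately from error. The only earlier bound on $A(R)$ that we know is the trivial one, $A(R)\ge E(R)$.

Separating agreement from correctness is standard in distributed computing [5]. So is making late deciders adopt the value of an early one [6]. The closest information-theoretic work is that of Sangwan, Narayanan and Prabhakaran [7], who found the capacity of a broadcast channel without feedback whose receivers must agree even if the sender is malicious. That capacity is zero for the channels considered here. Our sender is honest and has feedback, and our question concerns exponents.

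Two ingredients of our formulas are classical. The minimum of a divergence under marginal constraints is the exponent of zero-rate distributed hypothesis testing, due to Han [8] and to Shalaby and Papamarcou [9]. A quadratic form in the input distribution governs the zero-rate exponent of Shannon, Gallager and Berlekamp [10].

### C. Paper Organization

Section II defines the problem. Section III states and discusses the results. Sections IV and V prove the achievability and converse parts, and each closes by comparing its method with earlier ones. The appendices contain a continuity lemma and the reduction from binary codes.

## II. Problem Setting

### A. Notational Conventions

Logarithms are natural, alphabets are finite, and $\|\cdot\|$ is total variation distance. A DM-BC with $K\ge2$ receivers is a kernel $V$ from $\mathcal X$ to $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_K$. Its marginal on $S\subseteq\{1,\dots,K\}$ is $V_S$, and $V_j$ is called the $j$-th *branch*. The output at time $t$ is $Y_t=(Y_{1,t},\dots,Y_{K,t})$. We write $Y^t$ for all outputs up to time $t$, and $Y_j^t$ for those of receiver $j$. Finally,
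$$D_j(a\|x):=D\big(V_j(\cdot|a)\,\|\,V_j(\cdot|x)\big),\qquad \langle\pi,f\rangle:=\sum_{a,b}\pi(a,b)f(a,b).$$

### B. Basic Definitions

We use the codes of [3].

**Definition 1.** An *$(M,N)$-code* has a message $W$ uniform on $\{1,\dots,M\}$ and inputs $X_t=f_t(W,Y^{t-1})$ for all $t\ge1$. Receiver $j$ has a stopping time $\tau_j$ of the filtration $\{\sigma(Y_j^t)\}$ and outputs a function $\hat W_j$ of $Y_j^{\tau_j}$. The time $\tau:=\max_j\tau_j$ satisfies $\mathbb E\tau\le N$.

The number of *dissenters* is
$$\Delta:=K-\max_w|\{j:\hat W_j=w\}|.$$
The error and disagreement probabilities are
$$\mathsf P_{\rm e}:=\mathbb P(\hat W_j\ne W\text{ for some }j),\qquad \mathsf P_{\rm d}:=\mathbb P(\Delta\ge1).$$

**Definition 2.** A sequence of $(M_N,N)$-codes, defined for all large integers $N$, is *reliable at rate $R$* if $\liminf N^{-1}\ln M_N\ge R$ and $\mathsf P_{\rm e}\to0$. The *agreement exponent* is
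$$A(R):=\sup\ \liminf_{N\to\infty}-\frac1N\ln\mathsf P_{\rm d},$$
where the supremum is over such sequences. Replacing $\mathsf P_{\rm d}$ by $\mathsf P_{\rm e}$ gives the reliability function $E(R)$.

The function $A$ is non-increasing, and we put $A(0^+):=\lim_{R\downarrow0}A(R)$.

**Definition 3.** The DM-BC is *positive* if $V(y|x)>0$ for all $x$ and $y$. It has *independent branches* if $V(y|x)=\prod_jV_j(y_j|x)$. Branch $i$ is a *degraded version* of branch $j$ if $V_i$ is $V_j$ followed by some channel.

Define
$$C:=\max_{P_X}\min_jI(X;Y_j),\qquad C_{ij}:=\max_{P_X}\min\{I(X;Y_i),I(X;Y_j)\}.$$
**Throughout, the DM-BC is positive and $C>0$.** For independent branches, positivity is the hypothesis $B_{\max}<\infty$ of [3], once unused output letters are deleted.

**Definition 4.** For a nonempty set $S$ of receivers, distributions $\mu=(\mu_j)_{j\in S}$ on the alphabets $\mathcal Y_j$, and $x\in\mathcal X$, let
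$$\phi_S(\mu\|x):=\min\big\{D(Q\|V_S(\cdot|x)):\ Q\text{ has marginals }\mu_j,\ j\in S\big\}.$$
For $a=(a_j)_{j\in S}\in\mathcal X^S$, put $\mu^a:=(V_j(\cdot|a_j))_{j\in S}$ and
$$\Psi_S(a):=\max_x\phi_S(\mu^a\|x).$$
For $S=\{i,j\}$ we write $\Psi_{ij}(a_i,a_j)$. Let $\mathcal M$ be the convex hull of the distributions $P\times P$ on $\mathcal X^2$. Define
$$\underline\Lambda:=\max_P\min_{i<j}\sum_aP(a)\Psi_{ij}(a,a),\qquad \Lambda:=\max_{\pi\in\mathcal M}\min_{i<j}\langle\pi,\Psi_{ij}\rangle,$$
$$\Lambda_{ij}:=\max_P\langle P\times P,\Psi_{ij}\rangle,\qquad \overline\Lambda_{ij}:=\max_{a,b}\Psi_{ij}(a,b),$$
$$B_j:=\max_{a,x}D_j(a\|x),\qquad B_{12}:=\max_{a,x}D\big(V_{\{1,2\}}(\cdot|a)\,\|\,V_{\{1,2\}}(\cdot|x)\big).$$

Informally, $\Psi_S(a)$ is the cost per letter for the noise to make each receiver $j\in S$ believe that $a_j$ is being sent, when the encoder tries to prevent this.

Data processing gives
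$$\Psi_S\big((a_j)_{j\in S}\big)\le\Psi_T\big((a_j)_{j\in T}\big)\qquad\text{for }S\subseteq T.\tag{2}$$
For independent branches, $D(Q\|V_S(\cdot|x))=D(Q\|\prod_j\mu_j)+\sum_jD(\mu_j\|V_j(\cdot|x))$. The unique minimizer in $\phi_S$ is then the product of the $\mu_j$, and
$$\Psi_S(a)=\max_x\sum_{j\in S}D_j(a_j\|x).\tag{3}$$
Every $\pi\in\mathcal M$ is symmetric, so $\langle\pi,\Psi_{ij}\rangle=\langle\pi,\Psi_{ji}\rangle$.

## III. Main Results

**Theorem 1.** *For every positive DM-BC and $0<R<C$,*
$$\underline\Lambda\Big(1-\frac RC\Big)\le A(R)\le\min_{i<j}\overline\Lambda_{ij}\Big(1-\frac R{C_{ij}}\Big),\tag{4}$$
*and $A(0^+)\ge\Lambda$. If the branches are independent, then also*
$$A(R)\le\min_{i<j}\Lambda_{ij}\Big(1-\frac R{C_{ij}}\Big)\qquad\text{and}\qquad A(0^+)=\Lambda.\tag{5}$$

For identical independent branches, we obtain the optimal exponent for every number of dissenters.

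**Theorem 2.** *Let the DM-BC consist of $K\ge2$ independent copies of a positive DMC, and let $0<R<C$. Then*
$$A(R)=2B_1\Big(1-\frac RC\Big).$$
*More generally, every sequence that is reliable at rate $R$ satisfies*
$$\limsup_{N\to\infty}-\frac1N\ln\mathbb P(\Delta\ge k)\le(k+1)B_1\Big(1-\frac RC\Big),\qquad 1\le k\le K-1.\tag{6}$$
*There is one such sequence that attains all these bounds as limits and also has $\liminf-N^{-1}\ln\mathsf P_{\rm e}\ge B_1(1-R/C)$.*

The bounds of Theorem 1 also meet for many unequal or correlated branches.

**Theorem 3.** *Consider a positive DM-BC with independent branches. Suppose that branches 1 and 2 are degraded versions of every branch $j\ge3$, which is no restriction when $K=2$. Then*
$$A(R)=B_{12}\Big(1-\frac RC\Big)\qquad\text{for all }0<R<C\tag{7}$$
*if and only if $\Lambda_{12}=B_{12}$. In particular, (7) holds if $|\mathcal X|=2$, or if one pair of letters attains both $B_1$ and $B_2$.*

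**Corollary 1.** *Let $K=2$ and $Y_j=X\oplus Z_j$, where the binary noise $(Z_1,Z_2)$ is independent of $X$ and $\mathbb P(Z_j=1)=p\in(0,\frac12)$. If $\rho:=\mathbb P(Z_1=Z_2=1)$ lies in $(0,p/2]$, then*
$$A(R)=(1-2p)\ln\Big(1+\frac{1-2p}{\rho}\Big)\Big(1-\frac RC\Big),\qquad 0<R<C.$$

*Proof of Theorem 3 and Corollary 1.* In Theorem 3, any two receivers can be ordered as $(i,j)$ so that branch 1 is a degraded version of branch $i$ and branch 2 is a degraded version of branch $j$. By (3) and data processing, $\Psi_{ij}\ge\Psi_{12}$ pointwise. Hence
$$\underline\Lambda=\max_a\Psi_{12}(a,a)=B_{12},\qquad\Lambda=\Lambda_{12}.$$
Data processing also gives $C=C_{12}$. Theorem 1 now yields
$$B_{12}(1-R/C)\le A(R)\le\Lambda_{12}(1-R/C),\qquad A(0^+)=\Lambda_{12},$$
which proves the equivalence.

If $|\mathcal X|=2$ and $a\ne b$, every $x$ equals $a$ or $b$, so $\Psi_{12}(a,b)\le\max\{B_1,B_2\}\le B_{12}$. If one pair attains both $B_1$ and $B_2$, then $\Psi_{12}\le B_1+B_2=B_{12}$. In both cases $\Lambda_{12}=B_{12}$.

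For the corollary, put $\kappa=1-2p$ and $z=p-\rho\ge\rho$. With outputs listed in the order $00,01,10,11$,
$$V(\cdot|0)=(\kappa+\rho,\,z,\,z,\,\rho),\qquad V(\cdot|1)=(\rho,\,z,\,z,\,\kappa+\rho).$$
Thus $\ln[V(y|0)/V(y|1)]=(1-y_1-y_2)\ln(1+\kappa/\rho)$. Every $Q$ with the marginals of $V(\cdot|0)$ therefore satisfies
$$D(Q\|V(\cdot|1))=D(Q\|V(\cdot|0))+\kappa\ln(1+\kappa/\rho).$$
This and symmetry give $\Psi_{12}(0,0)=\Psi_{12}(1,1)=\kappa\ln(1+\kappa/\rho)$.

Next, $Q=(\rho,\kappa+z,z,\rho)$ has marginals $V_1(\cdot|0)$ and $V_2(\cdot|1)$. For both values of $x$,
$$D(Q\|V(\cdot|x))=\kappa\ln(1+\kappa/\rho)+f(z)-f(\rho),\qquad f(u):=(\kappa+u)\ln(1+\kappa/u).$$
Since $f'(u)=\ln(1+\kappa/u)-\kappa/u<0$, we get $\Psi_{12}(0,1)\le\Psi_{12}(0,0)$. The same holds for $\Psi_{12}(1,0)$, so the two sides of (4) coincide. ∎

The last theorem shows what stands in the way of a general formula. Let $d(n,M)$ be the largest minimum Hamming distance of a list of $M$ words in $\{0,1\}^n$, and put
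$$\delta(R):=\liminf_{n\to\infty}\frac1n\,d(n,\lceil e^{nR}\rceil).$$
Finding $\delta(R)$ is a classical problem of coding theory [11, Ch. 17] which, to our knowledge, is open.

**Theorem 4.** *There is a sequence of positive two-receiver DM-BCs with independent branches along which $C\to\infty$ and*
$$\sup_{0<R\le\ln2}\left|\frac{A(R)}{B_{12}}-1-\delta(R)\right|\to0.$$

The proof is in Appendix B. We add some comments on the results.

- **Degraded channels.** If the branches are independent and branch 1 is a degraded version of all the others, then $\underline\Lambda\ge2B_1$. Since $E(R)=B_1(1-R/C)$ by [3, Thm. 2], we have $A(R)\ge2E(R)$ on this whole class.
- **The joint law matters.** The channels of Corollary 1 have the same $E(R)$ for every $\rho$, again by [3, Thm. 2]. In contrast, $A(R)\to\infty$ as $\rho\downarrow0$.
- **Output feedback is needed.** Suppose the branches are independent and the inputs depend only on $W$. The decisions are then independent given $W=w$. If the conditional error probability $\mathsf P_{\rm e}(w)$ is at most $1/2$, then $\mathsf P_{\rm d}(w)\ge\frac12\mathbb P(\hat W_j\ne w|W=w)$ for each $j$. Hence $\mathsf P_{\rm d}(w)\ge\mathsf P_{\rm e}(w)/(2K)$.
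- **Agreement has a price.** All receivers are wrong with probability at least $\mathsf P_{\rm e}-\mathsf P_{\rm d}$. So whenever $\mathsf P_{\rm d}\ll\mathsf P_{\rm e}$, a strong receiver inherits the errors of the weak ones.
- **The general behavior is unlike (1).** The Gilbert–Varshamov bound gives $\delta(R)>0$ for $R<\ln2$, so Theorem 4 provides channels with $A(R)>B_{12}$. Two isolated receivers can then agree with a larger exponent than one receiver holding both outputs can decode with. Moreover, $A$ need not be concave. Along the sequence, $A/B_{12}$ drops by a fixed amount between $\frac12\ln2$ and $\ln2$, yet stays positive up to $C\to\infty$.

## IV. Achievability Proof of Theorems 1 and 2

We use one standard fact.

**(F)** For each $0<r<C$ there is $c>0$ with the following property. For all large $n$, some block code of length $n$ with $\lceil e^{nr}\rceil$ words is decoded correctly by all receivers with probability at least $1-e^{-cn}$, whichever word is sent.

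This follows from the random coding bound [12, Sec. 5.6] for an input distribution attaining $C$, a union bound over receivers, and expurgation.

**Lemma 1.** *For every $\eta>0$ there are $\theta>0$ and $c_\eta<\infty$ such that, for all $S,a,x,\mu$:*

1. *if $\|\mu_j-V_j(\cdot|a_j)\|\le\theta$ for all $j\in S$, then $|\phi_S(\mu\|x)-\phi_S(\mu^a\|x)|\le\eta$;*
2. *$\phi_S(\mu\|x)\le\Psi_S(a)+\eta+c_\eta\sum_{j\in S}D(\mu_j\|V_j(\cdot|a_j))$.*

*Proof.* See Appendix A. ∎

A *trial* is a fixed-length feedback scheme after which each receiver, using its own outputs, either *accepts* a message or *abstains*. Let $W^\star$ be the value accepted by the accepting receiver of smallest index. If all receivers abstain, let $W^\star=W$.

**Lemma 2 (Repair).** *Let $M_N=\lceil e^{NR}\rceil$ and $c>0$. Suppose that for each large $N$ there is a trial of length at most $N-1$ in which all receivers accept $W$ with probability at least $1-e^{-cN}$. These trials extend to a sequence of codes that is reliable at rate $R$ and has the following property, for some $c'>0$. Outside an event of probability at most $e^{-c'N^2}$, each accepting receiver outputs the value it accepted, and each abstaining receiver outputs $W^\star$.*

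*Proof.* Accepting receivers stop at the end of the trial. The encoder knows $W^\star$ through feedback and sends it with a code of length $N^2$ from (F). Abstaining receivers decode this code and stop. Then $\mathbb E\tau\le N-1+N^2e^{-cN}\le N$ for large $N$, and $\mathsf P_{\rm e}\le e^{-cN}$. ∎

The next lemma supplies the control mode. Put $\Psi_{\max}:=\max_{S,a}\Psi_S(a)$, which is positive and finite.

**Lemma 3 (Confirmation).** *For every $\eta>0$ there are an integer $L$ and $c>0$ such that the following holds for all large $m$. Assign to each message $w$ any word $u(w)\in\mathcal X^m$. Suppose that each receiver $j$ holds a tentative decision $\tilde w_j$, known to the encoder. There is a procedure of length $mL$, after which receiver $j$ accepts $\tilde w_j$ or abstains, with two properties.*

1. *If all tentative decisions are correct, all receivers accept with probability at least $1-Ke^{-cm}$.*
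2. *Otherwise, for every nonempty $S$,*
$$\mathbb P(\text{all }j\in S\text{ accept})\le\exp\Big\{-L\sum_{l=1}^m\Psi_S\big((u_l(\tilde w_j))_{j\in S}\big)+\eta mL\Big\}.\tag{8}$$

*Proof.* Take $\theta$ from Lemma 1 with $\eta/4$ in place of $\eta$, and let $\beta=\eta/(8K\Psi_{\max})$. Choose $L$ large enough for two conditions. First,
$$\ln2+|\mathcal Y|\ln(L+1)\le\eta L/4.$$
Second, the type of $L$ independent samples from any $V_j(\cdot|a)$ is within $\theta$ of $V_j(\cdot|a)$ with probability at least $1-\beta/2$.

Divide time into $m$ blocks of length $L$. Receiver $j$ records a *strike* in block $l$ if the type of its outputs in that block is farther than $\theta$ from $V_j(\cdot|u_l(\tilde w_j))$. It is *active* while it has at most $\beta m$ strikes. It accepts if it is active at the end.

If all tentative decisions equal the message $w$, the encoder repeats $u_l(w)$ throughout block $l$. Hoeffding's inequality gives part 1 with $c=\beta^2/2$.

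Otherwise the encoder tries to make *every* active receiver abstain, including those that are correct. Let $T_l$ be the set of receivers active at the start of block $l$. In that block the encoder repeats a letter attaining the maximum in $\Psi_{T_l}\big((u_l(\tilde w_j))_{j\in T_l}\big)$. If $T_l$ is empty, the letter is arbitrary.

Fix $S$, and let $\psi_l$ be the $l$-th summand in (8). Call block $l$ *quiet* if $S\subseteq T_l$ and no receiver in $T_l$ records a strike in it. Given the past, the outputs in the block are i.i.d. By the method of types, Lemma 1 and (2),
$$\mathbb P(\text{block }l\text{ is quiet}\mid\text{past})\le(L+1)^{|\mathcal Y|}e^{-L(\psi_l-\eta/4)}.\tag{9}$$

Suppose all receivers in $S$ accept. Then $S\subseteq T_l$ for all $l$, so every non-quiet block gives a strike to a receiver that was active at its start. A receiver gets at most $\beta m+1\le2\beta m$ strikes of this kind. Hence at most $2K\beta m$ blocks are not quiet.

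There are at most $2^m$ choices for the set of quiet blocks. For each choice, multiply the bounds (9) over that set. The probability in (8) is then at most
$$2^m(L+1)^{m|\mathcal Y|}\exp\Big\{-L\sum_{l=1}^m\psi_l+2K\beta mL\Psi_{\max}+\eta mL/4\Big\}.$$
The choices of $\beta$ and $L$ give (8). ∎

For an input distribution $P$ and $1\le k\le K$, define
$$F_k(P):=\min_{|S|=k}\sum_aP(a)\Psi_S(a,\dots,a).$$

**Lemma 4.** *For every $P$ and $0<R<C$, there is a sequence that is reliable at rate $R$ and satisfies*
$$\liminf-\frac1N\ln\mathsf P_{\rm e}\ge F_1(P)\Big(1-\frac RC\Big),\qquad \liminf-\frac1N\ln\mathbb P(\Delta\ge k)\ge F_{k+1}(P)\Big(1-\frac RC\Big)\tag{10}$$
*for all $1\le k\le K-1$. Furthermore, $A(0^+)\ge\Lambda$.*

*Proof.* Fix $\gamma\in(R/C,1)$ and $\eta\in(0,1)$. Send one of $M_N=\lceil e^{NR}\rceil$ messages with a code of length $n_1=\lceil\gamma N\rceil$ from (F). Apply Lemma 3 to the resulting tentative decisions, with $m=\lfloor(N-1-n_1)/L\rfloor$. This trial satisfies the hypothesis of Lemma 2, which turns it into a code. The exceptional event of Lemma 2 does not affect finite exponents, so we argue outside it.

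For (10), give all messages the same word $u$, with type tending to $P$. An error requires some receiver to accept a wrong value. If $\Delta\ge k$, then at least $k$ receivers output a value other than $W^\star$. These receivers accepted, and one further receiver accepted $W^\star$. So $k+1$ receivers accepted although the tentative decisions were not all correct.

By (8) and a union bound over $S$, the two exponents are at least $(1-\gamma)(F_1(P)-\eta)$ and $(1-\gamma)(F_{k+1}(P)-\eta)$. Letting $\gamma\downarrow R/C$ and $\eta\downarrow0$ slowly enough with $N$ proves (10).

For the last claim, let the finite mixture $\pi=\sum_v\nu_v\,P_v\times P_v$ attain $\Lambda$. Take $\gamma=\eta$ and
$$0<R<\min\Big\{\eta C,\ \frac{(1-\eta)\eta^2}{L\Psi_{\max}^2}\Big\}.$$
Split $\{1,\dots,m\}$ into groups of sizes $\nu_vm+O(1)$. Draw all letters $u_l(w)$ independently, using $P_v$ when $l$ lies in group $v$.

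For $i<j$ and $w\ne w'$, the sum $\sum_l\Psi_{ij}(u_l(w),u_l(w'))$ has mean at least $m(\Lambda-\eta)$ for large $m$. By Hoeffding's inequality, it is below $m(\Lambda-2\eta)$ with probability at most $\exp(-2m\eta^2/\Psi_{\max}^2)$. By the choice of $R$, this bound times $K^2M_N^2$ tends to zero. We can therefore fix words for which all these sums are at least $m(\Lambda-2\eta)$.

A disagreement requires two receivers to accept different values. Hence (8) gives $A(R)\ge(1-\eta)(\Lambda-3\eta)$. Since $\eta$ is arbitrary, $A(0^+)\ge\Lambda$. ∎

As $\underline\Lambda=\max_PF_2(P)$, Lemma 4 contains the lower bounds of Theorem 1. For Theorem 2, let $(a,x)$ attain $B_1$ and let $P$ be the point mass at $a$. Then (3) gives $F_k(P)=kB_1$.

The first two modes follow the pattern of [2] and [3]. There are three changes. The control letter is chosen anew against the receivers that are still active. The confirmation word may depend on the tentative decision. Most importantly, the retransmission carries a decision that has already been made, even when the encoder knows it is wrong.

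## V. Converse Proof of Theorems 1 and 2

Fix a sequence that is reliable at rate $R\in(0,C)$. Fix $\varepsilon\in(0,1)$ and put $n=\lceil(1+\varepsilon)N\rceil$. Write $H_t=(W,Y^t)$, and call $H_n$ a *run*. The event
$$\mathcal G_0:=\{\tau\le n,\ \hat W_j=W\text{ for all }j\}$$
is determined by the run. By Markov's inequality, for large $N$,
$$\mathbb P(\mathcal G_0)\ge\frac{\varepsilon}{1+\varepsilon}-\mathsf P_{\rm e}\ge\frac\varepsilon2.\tag{11}$$

For a time $s<n$, let $\mathcal U_j$ be the event that the posterior probability of the true message given $Y_j^s$ is at most $1/N$. On $\mathcal U_j$ we say that receiver $j$ is *unsure* at time $s$.

**Lemma 5.** *Let $i\ne j$ and $s=\lfloor\sigma N\rfloor$, where $0\le\sigma<R/C_{ij}$. Then $\mathbb P(\mathcal U_i\cup\mathcal U_j)\to1$.*

*Proof.* By the minimax theorem, there are weights $\lambda_i,\lambda_j\ge0$ with sum one such that
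$$\max_{P_X}\big[\lambda_iI(X;Y_i)+\lambda_jI(X;Y_j)\big]=C_{ij}.$$
Let $q_i,q_j$ be the output distributions of a maximizer. The left side is the capacity of the DMC that outputs $(h,Y_h)$ with probability $\lambda_h$. The optimality conditions for capacity [12, Thm. 4.5.1] give
$$\sum_{h\in\{i,j\}}\lambda_hD(V_h(\cdot|x)\|q_h)\le C_{ij}\qquad\text{for all }x.$$

Put $\imath_h=\sum_{t\le s}\ln[V_h(Y_{h,t}|X_t)/q_h(Y_{h,t})]$, and choose $r\in(\sigma C_{ij},R)$. The increments of $\lambda_i\imath_i+\lambda_j\imath_j$ are bounded and have conditional mean at most $C_{ij}$. By Azuma's inequality, $\min\{\imath_i,\imath_j\}\le rN$ with probability tending to one.

For $h\in\{i,j\}$, let $\mathbb P'$ be the law of $H_s$ when the same encoder is used on the channel $V(y|x)q_h(y_h)/V_h(y_h|x)$. Under $\mathbb P'$, the sequence $Y_h^s$ is independent of $W$. Also $d\mathbb P/d\mathbb P'=e^{\imath_h}$. Outside $\mathcal U_h$, the message lies in a list of fewer than $N$ messages determined by $Y_h^s$. Therefore
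$$\mathbb P(\mathcal U_h^c,\ \imath_h\le rN)\le e^{rN}N/M_N\to0.$$
Adding these bounds for $h=i,j$ proves the lemma. ∎

The main step splices several successful runs into one, so that each receiver sees a different run.

**Lemma 6 (Splicing).** *Fix $g>0$. Let $|S|\ge2$, $i\in S$ and $0\le s<n$. Suppose that*
$$\mathcal G:=\mathcal G_0\cap\bigcap_{j\in S\setminus\{i\}}\mathcal U_j$$
*has probability at least $g$, and put $\tilde{\mathbb P}=\mathbb P(\cdot|\mathcal G)$. Let $p_S$ be the probability that the decisions $\hat W_j$, $j\in S$, are pairwise distinct. Then*
$$-\ln p_S\le(n-s)\max_a\Psi_S(a)+o(N).\tag{12}$$
*If the branches are independent and $S=\{i,j\}$, then*
$$-\ln p_S\le(n-s)\langle\pi,\Psi_{ij}\rangle+o(N),\qquad \pi:=\frac1{n-s}\sum_{t=s+1}^n\tilde{\mathbb E}\big[\tilde{\mathbb P}_{X_t|Y_j^s}\times\tilde{\mathbb P}_{X_t|Y_j^s}\big]\in\mathcal M.\tag{13}$$
*The $o(N)$ terms depend only on $V$, $\varepsilon$ and $g$.*

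*Proof.* Let $\tilde V_t(\cdot|H_{t-1})$ be the conditional law of $Y_t$ under $\tilde{\mathbb P}$. By the chain rule,
$$D(\tilde{\mathbb P}_{H_s}\|\mathbb P_{H_s})+\sum_{t=s+1}^n\tilde{\mathbb E}\,D\big(\tilde V_t(\cdot|H_{t-1})\,\|\,V(\cdot|X_t)\big)=\ln\frac1{\mathbb P(\mathcal G)}\le\ln\frac1g.\tag{14}$$

*Step 1: construction.* We build runs $H_n^{(j)}$ for $j\in S$, and a spliced run $H_n^*$, on one probability space. In each run the inputs are computed by the given encoder from that run's own history.

Draw $H_s^*$ from $\tilde{\mathbb P}_{H_s}$ and put $H_s^{(i)}=H_s^*$. For $j\in S\setminus\{i\}$, draw $H_s^{(j)}$ from $\tilde{\mathbb P}_{H_s}$ conditioned on $Y_j^s$ having the same value as in $H_s^*$. These draws are independent given $H_s^*$.

For $t>s$, let $\mathcal F_{t-1}$ be generated by everything drawn so far. Let $\mu_{j,t}$ be the $j$-th marginal of $\tilde V_t(\cdot|H^{(j)}_{t-1})$, and put $\mu_t=(\mu_{j,t})_{j\in S}$. Make the following draws, each with fresh randomness.

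- Draw $(Y^*_{j,t})_{j\in S}$ from a minimizer in $\phi_S(\mu_t\|X_t^*)$.
- Draw the other coordinates of $Y_t^*$ from $V(\cdot|X_t^*)$ conditioned on these.
- For each $j\in S$, put $Y^{(j)}_{j,t}=Y^*_{j,t}$. Draw the other coordinates of $Y_t^{(j)}$ from $\tilde V_t(\cdot|H_{t-1}^{(j)})$ conditioned on this one.

Each $H_s^{(j)}$ has law $\tilde{\mathbb P}_{H_s}$. Given $\mathcal F_{t-1}$, the vector $Y_t^{(j)}$ has law $\tilde V_t(\cdot|H_{t-1}^{(j)})$. Hence each $H_n^{(j)}$ has law $\tilde{\mathbb P}$. Let $\mathbb Q$ be the law of $H_n^*$.

*Step 2: the receivers disagree in the spliced run.* Receiver $j\in S$ sees the same outputs in $H_n^*$ as in $H_n^{(j)}$, and the latter run lies in $\mathcal G_0$. So in the spliced run it stops by time $n$ and outputs $W^{(j)}$.

Let $j\in S\setminus\{i\}$. Since $\mathcal G\subseteq\mathcal U_j$, for all $w$ and $y$,
$$\tilde{\mathbb P}(W=w,\,Y_j^s=y)\le\frac{\mathbb P(Y_j^s=y)}{gN}.$$
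For any other $h\in S$, the law of $W^{(j)}$ given $(H_s^*,W^{(h)})$ is $\tilde{\mathbb P}_{W|Y_j^s}$. The probability that $W^{(j)}=W^{(h)}$ is therefore at most
$$\sum_y\max_w\tilde{\mathbb P}(W=w,\,Y_j^s=y)\le\frac1{gN}.$$
Let $\mathcal D$ be the set of runs in which the receivers in $S$ stop by time $n$ with pairwise distinct decisions. We have shown that
$$\mathbb Q(\mathcal D)\ge1-\frac{K^2}{gN}.\tag{15}$$

*Step 3: the cost of the spliced run.* Given $\mathcal F_{t-1}$, the law of $Y_t^*$ has divergence $\phi_S(\mu_t\|X_t^*)$ from $V(\cdot|X_t^*)$. Its law given only $H_{t-1}^*$ is a mixture of such laws, all with the same $X_t^*$. Convexity, the chain rule and (14) give
$$D(\mathbb Q\|\mathbb P_{H_n})\le\ln\frac1g+\sum_{t=s+1}^n\mathbb E\,\phi_S(\mu_t\|X_t^*).$$
For each $j\in S$, data processing and (14) give
$$\sum_{t=s+1}^n\mathbb E\,D\big(\mu_{j,t}\,\|\,V_j(\cdot|X_t^{(j)})\big)\le\ln\frac1g.$$
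Apply part 2 of Lemma 1 with $a_j=X_t^{(j)}$. For every $\eta>0$ we obtain
$$D(\mathbb Q\|\mathbb P_{H_n})\le\sum_{t=s+1}^n\mathbb E\,\Psi_S\big((X_t^{(j)})_{j\in S}\big)+\eta n+(1+Kc_\eta)\ln\frac1g.$$
Data processing also gives $\mathbb Q(\mathcal D)\ln(1/\mathbb P(\mathcal D))\le D(\mathbb Q\|\mathbb P_{H_n})+\ln2$. Now use (15), the inequality $p_S\ge\mathbb P(\mathcal D)$, and the freedom to choose $\eta$:
$$-\ln p_S\le\sum_{t=s+1}^n\mathbb E\,\Psi_S\big((X_t^{(j)})_{j\in S}\big)+o(N).\tag{16}$$
This proves (12).

*Step 4: independent branches.* Let $S=\{i,j\}$. The minimizer in Step 1 is now $\mu_{i,t}\times\mu_{j,t}$, so the runs $H^{(i)}$ and $H^{(j)}$ evolve independently after time $s$. Their histories at time $s$ are conditionally i.i.d. given the shared sequence $Y_j^s$. Hence the two complete runs are conditionally i.i.d. given $Y_j^s$. The sum in (16) then equals $(n-s)\langle\pi,\Psi_{ij}\rangle$. ∎

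**Lemma 7.** *The upper bounds in Theorems 1 and 2 hold.*

*Proof.* Fix $i<j$ and $0\le\sigma<R/C_{ij}$, and put $s=\lfloor\sigma N\rfloor$. By (11) and Lemma 5, for large $N$ one of $\mathcal G_0\cap\mathcal U_i$ and $\mathcal G_0\cap\mathcal U_j$ has probability at least $\varepsilon/5$. Apply Lemma 6 to $S=\{i,j\}$, exchanging the roles of $i$ and $j$ if needed. Since $\mathsf P_{\rm d}\ge p_S$, (12) gives
$$\limsup-\frac1N\ln\mathsf P_{\rm d}\le(1+\varepsilon-\sigma)\overline\Lambda_{ij}.$$
For independent branches, (13) gives the same bound with $\Lambda_{ij}$ in place of $\overline\Lambda_{ij}$. Letting $\varepsilon\downarrow0$ and $\sigma\uparrow R/C_{ij}$ proves the upper bounds on $A(R)$ in (4) and (5).

Next, let the branches be independent and take $s=0$. Once $M_N\ge N$, every $\mathcal U_j$ is the sure event. Then $\mathcal G=\mathcal G_0$, and the distribution $\pi$ in (13) is the same for all pairs. Therefore
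$$-\ln\mathsf P_{\rm d}\le n\min_{i<j}\langle\pi,\Psi_{ij}\rangle+o(N)\le n\Lambda+o(N).$$
So $A(R)\le\Lambda$ for every $R\in(0,C)$, and $A(0^+)\le\Lambda$.

Finally, consider Theorem 2, where $C_{ij}=C$ for all pairs. Let $|S|=k+1$ and $s=\lfloor\sigma N\rfloor$ with $0\le\sigma<R/C$. By Lemma 5, with probability tending to one at most one receiver in $S$ fails to be unsure. So for large $N$, Lemma 6 applies for some $i\in S$ with $g=\varepsilon/(3K)$.

Any $k+1$ distinct decisions force $\Delta\ge k$, and (3) gives $\Psi_S\le(k+1)B_1$. Thus (12) yields (6) on letting $\varepsilon\downarrow0$ and $\sigma\uparrow R/C$. ∎

The converses in [1], [3] and [13] follow the posterior of one receiver at a time. They show that a receiver is sometimes wrong, which does not prevent the others from following it. Lemma 6 is the additional step. Conditioning on an event of non-vanishing probability, as in (14), is a known change-of-measure method; see Tyagi and Watanabe [14]. Lemma 5 adapts the weighted information density bound of [4, Thm. 2]. The averaging in Step 4 plays the role of the Plotkin-type argument in [10].

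## Appendix A: Proof of Lemma 1

Let $Q$ have marginals $\mu_j$, and let $\mu_j'$ be other distributions. Pass each coordinate $j$ through the kernel of a maximal coupling of $\mu_j$ with $\mu'_j$. The resulting law $Q'$ has marginals $\mu_j'$, and
$$\|Q-Q'\|\le\sum_j\|\mu_j-\mu_j'\|.$$
By positivity, $D(\cdot\|V_S(\cdot|x))$ is uniformly continuous. Hence so is $\phi_S(\cdot\|x)$. There are finitely many pairs $(S,x)$, so part 1 follows.

Part 2 follows from part 1 when the hypothesis of part 1 holds. Otherwise, Pinsker's inequality shows that the sum of divergences is at least $2\theta^2$. We always have $\phi_S\le\ln(1/V_{\min})$, where $V_{\min}=\min_{x,y}V(y|x)$. So $c_\eta=\ln(1/V_{\min})/(2\theta^2)$ suffices. ∎

## Appendix B: Proof of Theorem 4

We use two elementary facts: $d(n,M)$ is non-increasing in $M$, and puncturing gives $d(n+k,M)\le d(n,M)+k$.

**The channel.** For a large integer $q$, let $\mathcal Y_1=\mathcal Y_2=\{0,\dots,q\}$ and $\mathcal X=\{0,\dots,q\}\cup\{v_0,v_1\}$. The branches are independent.

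- On input $x\in\{0,\dots,q\}$, each receiver sees $x$ with probability $1-1/q$, and each other letter with probability $q^{-2}$.
- On input $v_b$, we set $V_1(b|v_b)=V_2(1-b|v_b)=e^{-q}$ and call these transitions *rare*. In each branch the remaining mass is spread equally over the other $q$ letters.

The uniform input on $\{0,\dots,q\}$ shows that $C\ge\ln q-2$. Every branch transition that is not rare has probability at least $q^{-2}$. Both transitions can be rare only if $\{y_1,y_2\}=\{0,1\}$. Hence, for all $x$,
$$-\ln V(y_1,y_2|x)\le4\ln q+q+q\,\mathbf 1\big\{\{y_1,y_2\}=\{0,1\}\big\}.\tag{17}$$

Call an output pair *irregular* if $y_2\in\{0,1\}$ and $y_1\ne y_2$. Under every input this has probability at most $2/q$. The pairs counted by the indicator in (17) are irregular, so $B_{12}\le q+2+4\ln q$. Also $B_{12}\ge D_1(0\|v_0)\ge q-1-\ln(q+1)$. Thus
$$B_{12}/q\to1.\tag{18}$$

Fix $0<R\le\ln2$.

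**Lower bound.** Send one of $M_N=\lceil e^{NR}\rceil$ messages with a code of length $n_1=\lceil N/C\rceil$ from (F). This is possible because $R<1$. Let $\tilde W_1,\tilde W_2$ be the tentative decisions, and put $n_2=N-1-n_1$. Choose binary words $u(w)$ of length $n_2$ with minimum distance
$$d_0=d(n_2,M_N)\ge d(N,M_N)-n_1-1.$$

If $\tilde W_1=\tilde W_2$, the encoder sends $u(\tilde W_1)$. Otherwise it sends the same word with each bit $b$ replaced by $v_b$. Receiver $j$ accepts $\tilde W_j$ if its outputs differ from $u(\tilde W_j)$ in at most $2n_2/q$ places. By (F) and Hoeffding's inequality, this trial satisfies the hypothesis of Lemma 2.

Suppose $\tilde W_1\ne\tilde W_2$ and both receivers accept. Branch 1 made a rare transition wherever its output matches $u(\tilde W_1)$, which is at least $n_2-2n_2/q$ times. Branch 2 made one wherever the two words differ and its output matches $u(\tilde W_2)$, which is at least $d_0-2n_2/q$ times. Summing over output sequences, the probability of this event is at most
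$$(q+1)^{2N}\exp\{-q(n_2+d_0)+4N\}.$$
Lemma 2 now gives
$$A(R)\ge q\big(1+\delta(R)-2/C\big)-4-2\ln(q+1).\tag{19}$$

**Upper bound.** Take any sequence that is reliable at rate $R$, and let $\varepsilon$, $n$ and $\mathcal G_0$ be as in Section V. By Azuma's inequality, with probability tending to one at most $3n/q$ of the first $n$ output pairs are irregular. By (11), for large $N$ at least $\varepsilon M_N/3$ messages $w$ have a run in $\mathcal G_0$ with this property.

For each such $w$, fix one such run, with output sequences $y_1(w)$ and $y_2(w)$. Turn $y_1(w)$ into a binary word by replacing every letter other than 1 with 0.

Put $N'=\lfloor(1-\varepsilon)N\rfloor$. For large $N$ we have at least $\lceil e^{N'R}\rceil$ binary words. So two of them, belonging to messages $w\ne w'$, are within distance
$$d_1=d(N',\lceil e^{N'R}\rceil)+n-N'.$$

If receiver 1 sees $y_1(w)$ and receiver 2 sees $y_2(w')$, they output $w$ and $w'$. Consider a time at which these two sequences show the letters $\{0,1\}$. Either that time is irregular in the run of $w'$, or the two binary words differ there. There are thus at most $d_1+3n/q$ such times. Since (17) holds for every input,
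$$-\ln\mathsf P_{\rm d}\le4n\ln q+q(n+d_1)+3n.$$
As $N$ grows, $N'$ takes every large integer value. Taking the lower limit in $N$ and then letting $\varepsilon\downarrow0$ gives
$$A(R)\le q\big(1+\delta(R)\big)+3+4\ln q.\tag{20}$$

The error terms in (19) and (20) are $o(q)$ uniformly in $R$. Together with (18), this proves the theorem. ∎
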